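# An uncertainty principle for the coefficients and the eigenvalues of dot-product kernels on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We determine how sparse the coefficients and the eigenvalues of a non-polynomial dot product kernel on $S^m$, $m\ge2$, can be at the same time. For an even or odd kernel with absolutely summable complex coefficients, let $\alpha$ and $\beta$ be the maximal densities, within the parity class, of the nonzero coefficients and of the nonzero eigenvalues. The pairs that occur are exactly those with $\sin(\pi\alpha/2)+\sin^2(\pi\beta/2)\ge1$. We also find the sharp inequality for each radius of convergence. Finally, a nonzero kernel whose coefficients and eigenvalues have disjoint supports has growth at least that of order $2$ and type $\pi$, and this bound is attained.*

**Keywords:** *sphere, integral operators, dot product kernels, eigenvalues, gap theorems, uncertainty principle.*

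## 1 Introduction

Fix $m\ge2$ and put $\nu=(m-1)/2$. By a *kernel* we mean a function
$$K(x,y)=f(x\cdot y),\quad x,y\in S^m,\qquad f(t)=\sum_{n=0}^\infty b_nt^n,$$
where the $b_n$ are complex and $\sum|b_n|<\infty$. Its integral operator, taken with respect to surface measure, multiplies the spherical harmonics of degree $k$ by
$$\lambda_k=2\pi^{\nu+1}\sum_{s=0}^\infty\frac{(k+2s)!\,b_{k+2s}}{2^{k+2s}\,s!\,\Gamma(k+s+\nu+1)}.\tag{1}$$
This is the formula of Azevedo and Menegatto [1, 2], rewritten with the duplication formula. (The constant printed in [2] is half the correct one, which does not matter here.)

For nonnegative coefficients, (1) is well understood. The estimate $\lambda_k\asymp b_k2^{-k}k^{-\nu}$ is proved in [2] when $b_n/b_{n-1}=O(n^{-\delta})$ with $\delta>1/2$. The Gaussian kernel is treated in [7], and slower decay in [10]. There is no cancellation in that setting: infinitely many positive coefficients of one parity, however sparse, make every eigenvalue of that parity positive. The kernels of [2] may have complex coefficients, though, and then eigenvalues can vanish. We ask: *how sparse can $\{b_n\}$ and $\{\lambda_k\}$ be simultaneously?*

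Formula (1) does not mix even and odd indices. We therefore fix $p\in\{0,1\}$ and consider kernels *of parity $p$*, that is, with $b_n=0$ unless $n\equiv p \pmod 2$. Put
$$A(K)=\{j:b_{2j+p}\ne0\},\quad B(K)=\{j:\lambda_{2j+p}\neq0\},\quad q(K)=\limsup_{j\to\infty}|b_{2j+p}|^{1/j}\in[0,1].$$
Pólya's *maximal density* $D(S)$ of $S\subset\mathbb Z_+$ is the infimum of the densities of those supersets of $S$ that have a density. It equals the ordinary density when the latter exists.

We prove that, for a non-polynomial $K$, the numbers $\alpha=D(A(K))$, $\beta=D(B(K))$ and $q=q(K)$ satisfy
$$\sin^2\frac{\pi\alpha}2\ \ge\ \cos^2\frac{\pi\beta}2\,\Big(1-q\sin^2\frac{\pi\beta}2\Big),\tag{2}$$
and that this is sharp for every $q$. Counting equations in (1) suggests the condition $\alpha+\beta\ge1$, but that is only the case $q=0$, in which $f$ is entire. Among all non-polynomial kernels, the pairs that occur are exactly those with
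$$\sin\frac{\pi\alpha}2+\sin^2\frac{\pi\beta}2\ \ge\ 1.\tag{3}$$

We have not found this question in the literature. Its closest relative is C. Rényi's theorem [9] that a transcendental entire function cannot have Fabry gaps in its Taylor series at two different points. Our treatment of entire $f$ adapts the zero counting behind that theorem. The transfer of singularities in Section 2 is in the tradition of Faber series and of Nehari [8]. The construction in Section 4, which corrects two sets of data against each other, resembles that of Fourier non-uniqueness pairs by Kulikov, Nazarov and Sodin [6]. The sign uncertainty principles of [5] compare the values of a function with its coefficients, rather than two sequences of coefficients.

Section 2 recasts (1) as a Cauchy integral. Section 3 proves (2), in a stronger form involving sign changes, and Section 4 proves its sharpness. Section 5 deals with disjoint supports, where the exponent $1/2$ of [2] turns out to be critical.

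## 2 Computing the generating function of the eigenvalues

Let $\eta=\nu+p$. To a kernel of parity $p$ we attach the series
$$F(u)=\sum_{j=0}^\infty a_ju^j,\qquad a_j=\frac{2^{1-p}\pi^{\nu+1}(2j+p)!}{\Gamma(2j+\eta+1)}\,b_{2j+p}.$$
The factor multiplying $b_{2j+p}$ is positive and comparable to $(j+1)^{-\nu}$. So $F$ is continuous on the closed unit disc and has radius of convergence $R=1/q(K)$. Formula (1) becomes
$$\lambda_{2l+p}=\sum_{j\ge l}a_j4^{-j}\binom{2j+\eta}{j-l}.\tag{4}$$

Define
$$\psi(\zeta)=\frac{(\zeta+1)^2}{4\zeta},\qquad h(\zeta)=(1+1/\zeta)^\eta,\qquad|\zeta|\ge1.$$
The function $\psi$ maps the unit circle onto $[0,1]$, and $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus[0,1]$. If $|\zeta|=\rho$ and $\kappa=(\rho+1/\rho)/2$, then
$$|\psi(\zeta)|+|\psi(\zeta)-1|=\kappa,\qquad2|\psi(\zeta)|=\kappa+\cos(\arg\zeta).\tag{5}$$
We write $E_\rho=\{u:|u|+|u-1|<\kappa\}$, so that $E_1$ is empty. For $G\in C[0,1]$, put
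$$TG(z)=\frac1{2\pi i}\int_{|\zeta|=1}\frac{h(\zeta)\,G(\psi(\zeta))}{\zeta-z}\,d\zeta,\qquad|z|<1.$$
Since $h\psi^j=4^{-j}\zeta^j(1+1/\zeta)^{2j+\eta}$, formula (4) says that
$$L(z):=\sum_{l=0}^\infty\lambda_{2l+p}z^l=TF(z).$$

**Lemma 1** *The operator $T$ is injective on $C[0,1]$. For $|w|>1$,*
$$T\Big(\frac1{\psi(w)-\cdot}\Big)(z)=\frac{h(w)}{\psi'(w)}\,\frac1{w-z}.\tag{6}$$

**Proof** If $TG=0$, the Fourier coefficients of $h\cdot(G\circ\psi)$ with nonnegative index vanish. This property survives multiplication by $(1+r/\zeta)^{-\eta}$, $0<r<1$. On the unit circle $|1+1/\zeta|\le2|1+r/\zeta|$, so we may let $r\to1$, and $G\circ\psi$ has the same property. As $\psi(\zeta)=\psi(1/\zeta)$, all its Fourier coefficients vanish.

To obtain (6), push the contour to infinity. The integrand is $O(|\zeta|^{-2})$, and its only pole outside the circle is $\zeta=w$. ∎

By (4), $T$ preserves the degree of polynomials. Hence $K$ is a polynomial if and only if $B(K)$ is finite.

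**Lemma 2** *Let $R<\infty$, and let $\rho\ge1$ be the radius of convergence of $L$. Then $\rho<\infty$. No singular point of $F$ on $|u|=R$ lies in $E_\rho$, and every singular point $z_0$ of $L$ on $|z|=\rho$ satisfies $|\psi(z_0)|\ge R$.*

**Proof** For $1<r<\rho$, the function
$$G(u)=\frac1{2\pi i}\int_{|w|=r}\frac{L(w)\,\psi'(w)}{h(w)\,(\psi(w)-u)}\,dw$$
is holomorphic in $E_r$, and $TG=L$ by (6). Thus $G=F$ on $[0,1]$, and hence on the convex set $E_r\cap\{|u|<R\}$. So $F$ continues to $E_\rho\cup\{|u|<R\}$, which gives the first two assertions.

Now suppose $|z_0|=\rho$ and $|\psi(z_0)|<R$. If $\rho>1$, then $\Psi=h\cdot(F\circ\psi)$ is holomorphic in $1<|z|<\rho$ and near $z_0$. The series $L$ is the nonnegative part of its Laurent series, so $\Psi-L$ extends to $|z|>1$. Hence $L$ is regular at $z_0$.

If $\rho=1$, take a small closed disc about $z_0$ on which $|\psi|<R$. In the integral defining $TF$, replace the part of the unit circle inside this disc by the outer arc of the disc's boundary. The new integral is holomorphic near $z_0$. ∎

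## 3 Estimates for the densities

A real sequence *changes sign at $j$* if its $j$-th term and the last nonzero term before it have opposite signs. We use Fabry's theorem in the following form ([4, Theorem A]): *a real power series with radius of convergence $r\in(0,\infty)$, whose sign changes have maximal density $\Delta$, has a singular point on the arc $\{re^{i\vartheta}:|\vartheta|\le\pi\Delta\}$.*

Inequality (2) remains true when $\alpha$, $\beta$ or $q$ is increased within $[0,1]$. For $q=1/R>0$ it is equivalent to
$$R+\cos\pi\beta\le|Re^{i\pi\alpha}-1|,\tag{7}$$
since both inequalities amount to $2R(\cos\pi\alpha+\cos\pi\beta)\le\sin^2\pi\beta$. Their strict forms are equivalent too.

**Theorem 3** *Let $K$ be a non-polynomial kernel of parity $p$, and let $q=q(K)$. Then (2), and hence (3), holds in each of the following cases.*

*(a) The $b_n$ are real, and $\alpha$, $\beta$ are the maximal densities of the sign changes of $\{b_{2j+p}\}$ and $\{(-1)^j\lambda_{2j+p}\}$, respectively.*

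*(b) $\alpha=D(A(K))$ and $\beta=D(B(K))$.*

**Proof** The real or the imaginary part of $K$ is non-polynomial, and sign changes occur only at nonzero terms. So (b) follows from (a) by monotonicity. We prove (a).

*The case $q>0$.* Apply Fabry's theorem to $F(u)$ and to $L(-z)$. It gives a singular point $u_0$ of $F$ with $|u_0|=R$ and $|\arg u_0|\le\pi\alpha$. It also gives a singular point $z_0$ of $L$ with $|z_0|=\rho$ and $\cos(\arg z_0)\le-\cos\pi\beta$. By Lemma 2 and (5),
$$2R+\cos\pi\beta\le2|\psi(z_0)|+\cos\pi\beta\le\kappa\le|u_0|+|u_0-1|\le R+|Re^{i\pi\alpha}-1|.$$
This is (7).

*The case $q=0$.* Now $f$ is entire, and we must show that $\alpha+\beta\ge1$. For $i,j\ge0$, put $k=2j+p$, $x=k+\nu+1+i$ and
$$M_j(i)=\frac{\int_0^1f^{(k)}(t)(1-t^2)^{x-3/2}\,dt}{\int_0^1(1-t^2)^{x-3/2}\,dt}=\sum_{s=0}^\infty\frac{f^{(k+2s)}(0)}{4^s\,s!\,(x)_s},$$
where $(x)_s=\Gamma(x+s)/\Gamma(x)$. By (1), $M_j(0)$ is a positive multiple of $\lambda_k$. Also $M_j(i)\to k!\,b_k$ as $i\to\infty$. Termwise subtraction gives
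$$M_j(i)-M_j(i+1)=\frac{M_{j+1}(i)}{4x(x+1)}.\tag{8}$$
By the Weierstrass approximation theorem, the sequence $M_j$ is not eventually zero. Let $V_j$ be its number of sign changes.

*Step 1: $V_j$ is at most the number $Z$ of sign changes of $f^{(k)}$ in $(0,1)$.* This is the classical variation diminishing property of moments, whose proof we recall. Suppose $M_j$ alternates strictly at $i_0<\dots<i_{Z+1}$, and put $y=1-t^2$. Take a nonzero combination $Q$ of $y^{i_0},\dots,y^{i_Z}$ that vanishes at the $Z$ sign changes of $f^{(k)}$. Take another, $\widetilde Q$, of $y^{i_1},\dots,y^{i_{Z+1}}$. Give both a positive leading coefficient.

By Descartes' rule, their coefficients alternate strictly, and their only positive zeros are these $Z$ simple ones. So the integrals of $Q$ and $\widetilde Q$ against $f^{(k)}(t)(1-t^2)^{k+\nu-1/2}$ have the same sign. But their signs are those of $M_j(i_Z)$ and $M_j(i_{Z+1})$, a contradiction.

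*Step 2: $\liminf V_j/j=0$.* For $r>2$, let $k=2j+p$ maximize $|b_k|r^k$. Then $k\to\infty$ as $r\to\infty$, and
$$|f^{(k)}(t)|\le|f^{(k)}(0)|\,(1-|t|/r)^{-k-1},\qquad|t|<r.$$
By Jensen's formula on $|t|\le2$, the function $f^{(k)}$ has at most $-(k+1)\log_2(1-2/r)=o(k)$ zeros in the unit disc. Now use Step 1.

*Step 3: counting.* Let $\phi_j$ be the sign of the first nonzero term of $M_j$, and $\chi_j$ the sign of its nonzero terms of large index. Then
$$V_{j+1}\ge V_j+1-\mathbf 1[\phi_{j+1}=\phi_j]-\mathbf 1[\chi_{j+1}\neq\chi_j].\tag{9}$$
Indeed, if $V_j\ge1$, then (8) shows that $M_{j+1}$ takes, in order, the $V_j$ alternating signs $\phi_j,-\phi_j,\dots,-\chi_j$. Placing $\phi_{j+1}$ before them and $\chi_{j+1}$ after them gives (9). If $V_j=0$, the right side is positive only when $\phi_{j+1}=-\phi_j=-\chi_j=-\chi_{j+1}$, and then $V_{j+1}\geq1$.

If $b_{2j+p}\ne0$, its sign is $\chi_j$. Otherwise, summing (8) to infinity gives $\chi_j=\chi_{j+1}$. So $\chi_j$ is the sign of the first nonzero $b_{2l+p}$ with $l\ge j$.

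If $\lambda_{2j+p}\neq0$, its sign is $\phi_j$. Otherwise, (8) gives $\phi_{j+1}=-\phi_j$. So $(-1)^j\phi_j$ is the sign of the first nonzero $(-1)^l\lambda_{2l+p}$ with $l\ge j$.

Summed over $j<N$, the two indicators in (9) therefore contribute at most $\beta N+o(N)$ and $\alpha N+o(N)$. Hence $V_N\ge(1-\alpha-\beta)N-o(N)$, and Step 2 gives $\alpha+\beta\ge1$. ∎

Part (a) yields a quantitative form of the positivity property recalled in the introduction.

**Corollary 4** *Let $K$ be real, non-polynomial and of parity $p$. If the sign changes of $\{b_{2j+p}\}$ have maximal density $\alpha$, and $\lambda_{2j+p}=0$ on a set of density $\gamma$, then $\sin^2(\pi\gamma/2)\le\sin(\pi\alpha/2)$.*

**Proof** In Theorem 3(a) we have $\beta\le1-\gamma$. Apply (3). ∎

## 4 Constructing kernels with prescribed supports

We write $G[j]$ for the $j$-th Taylor coefficient of $G$. The Banach space $W_r$ consists of the series with $\|G\|_r=\sum|G[j]|r^j<\infty$. Complements are taken in $\mathbb Z_+$.

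**Lemma 5** *Let $S\subset\mathbb Z_+$ have density $d$. Let $I$ be a closed arc of angle $2\pi d$ on the circle $|v|=r$, and $U\not\ni0$ a compact neighborhood of $I$. There are $C>0$, $\theta<1$ and complex measures $\mu_n$, $n\in S$, on $U$ such that*
$$\|\mu_n\|\le C\theta^n,\qquad\int v^{-j-1}\,d\mu_n(v)=r^{-n}\delta_{jn},\quad j,n\in S.$$

**Proof** Let $\Pi_S(z)=\prod_{n\in S}(1-z^2/n^2)$, where the factor for $n=0$ is read as $z$. It is classical ([3, Chapter 8]) that, for each $\epsilon>0$,
$$|\Pi_S(z)|\le C_\epsilon\exp(\pi d|\operatorname{Im}z|+\epsilon|z|).$$
Since $\Pi_S\Pi_{S^c}=\pi^{-1}\sin\pi z$, we have $1/|\Pi_S'(n)|=|\Pi_{S^c}(n)|\le C_\epsilon e^{\epsilon n}$ for $n\in S$. So the entire functions $g_n(z)=\Pi_S(z)/((z-n)\Pi_S'(n))$ satisfy $g_n(j)=\delta_{jn}$ on $S$, and
$$|g_n(z)|\le Ce^{\epsilon n}\exp(\pi d|\operatorname{Im}z|+\epsilon|z|)$$
with $C$ independent of $n$. (For $|z-n|<1$, use the maximum principle.)

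Let $\Gamma$ be the curve at distance $2\epsilon$ from the segment $[-i\pi d,i\pi d]$. Pólya's representation ([3, Chapter 5]) reads
$$g_n(z)=\frac1{2\pi i}\int_\Gamma\widehat g_n(\xi)e^{z\xi}\,d\xi,$$
where $\widehat g_n$ is the Borel transform. Writing $\widehat g_n(\xi)$ as a Laplace integral along a suitable ray gives $|\widehat g_n|\le C\epsilon^{-1}e^{\epsilon n}$ on $\Gamma$.

Let $v_0$ be the midpoint of $I$. For small $\epsilon$, the map $v(\xi)=v_0e^{-2\epsilon-\xi}$ sends $\Gamma$ into $U$. The image under this map of the measure
$$(2\pi i)^{-1}(v_0/r)^ne^{-2\epsilon n}\,v(\xi)\,\widehat g_n(\xi)\,d\xi$$
has the required properties, with $\theta=e^{-\epsilon}$. ∎

**Proposition 6** *Let $A,B\subset\mathbb Z_+$ have densities $\alpha,\beta$. Let $1<R_0<R$, and suppose that (7) is strict. Then there are $\rho>1$, a closed subspace $X_0$ of finite codimension in $X=\ell^1(A^c)\oplus\ell^1(B^c)$, and a bounded linear map $X_0\ni(x,y)\mapsto F\in W_{R_0}$ such that*
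$$R^jF[j]=x_j\quad(j\in A^c),\qquad\rho^l(TF)[l]=y_l\quad(l\in B^c).\tag{10}$$

**Proof** Choose $\rho>1$ so that $\kappa=(\rho+1/\rho)/2$ satisfies
$$2R+\cos\pi\beta<\kappa<R+|Re^{i\pi\alpha}-1|.$$
The arc $I=\{Re^{i\vartheta}:\pi\alpha\le\vartheta\le2\pi-\pi\alpha\}$ then misses $\overline{E_\rho}$. By (5), $|\psi|>R$ on the arc $J=\{\rho e^{i\vartheta}:|\vartheta|\le\pi(1-\beta)\}$. Take compact neighborhoods
$$U\subset\{|v|>R_0\}\setminus\overline{E_\rho},\qquad U'\subset\{|w|>1:|\psi(w)|>R\}$$
of $I$ and $J$. Lemma 5 gives measures $\mu_n$ ($n\in A^c$) on $U$ and $\mu'_l$ ($l\in B^c$) on $U'$. Put
$$F_n(u)=\int\frac{d\mu_n(v)}{v-u},\qquad G_l(u)=\int\frac{\psi'(w)}{h(w)}\,\frac{d\mu_l'(w)}{\psi(w)-u}.$$
Then $F_n[j]=R^{-n}\delta_{jn}$ on $A^c$ and, by (6), $(TG_l)[j]=\rho^{-l}\delta_{jl}$ on $B^c$. The set $U$ is the image under $\psi$ of a compact subset of $\{|w|>\rho\}$. Using (6) again, we get, for some $\theta<1$,
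$$\|F_n\|_{R_0}+\|TF_n\|_\rho\le C\theta^n,\qquad\|G_l\|_R\le C\theta^l.$$

So $(x',y')\mapsto F=\sum x_n'F_n+\sum y_l'G_l$ is bounded from $X$ to $W_{R_0}$. The left sides of (10) for this $F$ form the vector $(\mathrm{Id}+\mathcal C)(x',y')$, where the columns of $\mathcal C$ tend to zero in $X$. Thus $\mathcal C$ is compact. The range $X_0$ of $\mathrm{Id}+\mathcal C$ is therefore closed and of finite codimension, and $\mathrm{Id}+\mathcal C$ has a bounded right inverse on it. ∎

**Theorem 7** *(a) Let $0<q\le1$, and let $A,B\subset\mathbb Z_+$ be any sets having densities $\alpha,\beta$ for which (2) is strict. There is a real non-polynomial kernel $K$ of parity $p$, with $q(K)<q$, such that $A(K)$ and $B(K)$ are cofinite subsets of $A$ and $B$.*

*(b) Let $0\le q\le1$ and $0<\alpha,\beta<1$ give equality in (2). There is a real non-polynomial kernel $K$ of parity $p$ with $q(K)=q$, $D(A(K))=\alpha$ and $D(B(K))=\beta$.*

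**Proof** (a) Choose $1/q<R_0<R$ with (7) strict. Let $Y$ be the closed subspace of those $F\in W_{R_0}$ such that $F$ is supported in $A$ and $TF$ is supported in $B$.

Suppose infinitely many of the functionals $F\mapsto F[j]$, $j\in A$, vanish on $Y$. Choose an infinite set $\Lambda$ of such $j$ with density zero, and apply Proposition 6 to $A\setminus\Lambda$ and $B$. The space $X_0$ contains a nonzero vector $(x,0)$ with $x$ supported in $\Lambda$. The corresponding $F$ lies in $Y$ and does not vanish on $\Lambda$, a contradiction. In the same way, only finitely many functionals $F\mapsto(TF)[l]$, $l\in B$, vanish on $Y$.

The space $Y$ is stable under conjugation of the coefficients. By Baire's theorem, some real $F\in Y$ is annihilated by none of the remaining functionals. It defines a kernel with $q(K)\le1/R_0$. This kernel is non-polynomial, because strictness in (2) forces $\alpha>0$.

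(b) It suffices to find a non-polynomial kernel whose three parameters are *at most* $q$, $\alpha$, $\beta$. Its real or imaginary part is then another such kernel. Theorem 3 forces equality for that part, since the left side of (2) increases strictly with $\alpha$, while the right side decreases strictly with $\beta$ and, for $0<\beta<1$, with $q$.

If $q=0$, then $\alpha+\beta=1$. Choose $A$ and $B$ of these densities with $A\cup B=\mathbb Z_+$ and $A\cap B$ infinite. The polynomials $F$ of degree less than $N$ supported in $A$, with $TF$ supported in $B$, form a space of dimension at least $|A\cap B\cap[0,N)|$. So there are such polynomials of arbitrarily large degree. A sum of them with sufficiently rapidly decreasing weights is entire and non-polynomial.

Now let $q>0$. Fix $B$ of density $\beta$, and sets $A_1\supset A_2\supset\cdots$ whose densities decrease strictly to $\alpha$. Part (a) applies to each pair $A_i,B$. Call $F$ *admissible* if its radius of convergence exceeds $1/q$ and $TF$ is supported in $B$. Put $\|F\|_*=\sum|F[j]|(j+1)^\nu q^{-j}$.

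*Claim. An admissible $F$ supported in a set $A'\supset A_i$ is a $\|\cdot\|_*$-limit of non-polynomial admissible series, each supported in the union of $A_i$ and a finite subset of $A'$.*

Choose $1/q<R_0<R$ so close to $1/q$ that $F\in W_R$ and Proposition 6 applies to $A_i,B$. Let $\Lambda=A'\setminus A_i$. The subspace $X_1=\{x\in\ell^1(\Lambda):(x,0)\in X_0\}$ is closed and of finite codimension. It therefore has a complement consisting of finitely supported sequences. Let $P$ be the projection onto $X_1$ along this complement.

Let $x^N$ be the restriction of $(R^jF[j])$ to $\Lambda\cap(N,\infty)$, and let $H_N$ be the series that Proposition 6 assigns to $(Px^N,0)$. Then $H_N$ is admissible and supported in $A'$. Since $x^N\to0$, we have $\|H_N\|_*\to0$. Since $x^N-Px^N$ is finitely supported, $F-H_N$ has only finitely many nonzero coefficients in $\Lambda$. If $F-H_N$ is a polynomial, add a small multiple of the series given by (a) for $A_i,B$. This proves the claim.

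Start from $F_0=0$ and $A_0'=\mathbb Z_+$, and apply the claim repeatedly. We obtain non-polynomial admissible series $F_i$ supported in decreasing sets $A_i'\supset A_i$, with $A_i'\setminus A_i$ finite. At step $i$, pick $j_i>j_{i-1}$ with $F_i[j_i]\ne0$, and make all later steps so small that
$$\sum_{n>i}\|F_n-F_{n-1}\|_*<|F_i[j_i]|.$$
The limit $F$ has $F[j_i]\neq0$ for all $i$. It is supported in every $A_i'$, and $TF$ is supported in $B$. Finally, $\|F\|_*<\infty$ means that $\sum|b_{2j+p}|q^{-j}<\infty$. So $F$ defines the required kernel. ∎

In (b) the supports are produced by the construction. We do not decide the borderline case for sets prescribed in advance.

**Corollary 8** *Fix $m\ge2$ and a parity $p$.*

*(a) The pairs $(D(A(K)),D(B(K)))$ of non-polynomial kernels are exactly the points of $[0,1]^2$ that satisfy (3).*

*(b) Suppose that $b_{2j+p}$ is known on one set of indices $j$ and $\lambda_{2j+p}$ on another, both of density $d$. Let*
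$$d_*=1-\frac2\pi\arcsin\frac{\sqrt5-1}2=0.5758\ldots$$
*These data determine $K$ up to a polynomial if $d>d_*$, and they never do if $d<d_*$.*

**Proof** For (a), Theorems 3 and 7 with $q=1$ leave only the corners $(0,1)$ and $(1,0)$. These are attained by $F=\sum\epsilon_nu^{n^2}$ and $F=\sum\epsilon_nT^{-1}(z^{n^2})$, with $\epsilon_n>0$ decreasing fast enough. In each case one density is zero, and Theorem 3 forces the other to be $1$. For (b), apply Theorems 3 and 7(a) to the difference of two kernels, with $\alpha=\beta=1-d$. ∎

## 5 Kernels with disjoint supports

The estimate of [2] makes $\lambda_k$ comparable to a positive multiple of $b_k$. At the opposite extreme is the condition $b_k\lambda_k=0$ for all $k$. The quantity that governs it is
$$\tau(K)=\limsup_{n\to\infty}\big(|b_n|\,\Gamma(n/2+1)\big)^{2/n}.$$
When finite, this is the type of $f$ with respect to order $2$. It vanishes under the ratio hypothesis of [2] with $\delta>1/2$, and it is finite under that hypothesis with $\delta=1/2$.

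The constant below comes from Schoenberg's theorem [11] on entire functions all of whose derivatives vanish somewhere in an interval. The proof includes the case of that theorem which we need.

**Theorem 9** *(a) If $\tau(K)<\pi$ and $b_k\lambda_k=0$ for all $k$, then $K=0$.*

*(b) For each $p$ there is a real kernel of parity $p$ with $\tau(K)=\pi$, such that $b_k=0$ unless $k\equiv p \pmod 4$, and $\lambda_k=0$ unless $k\equiv p+2\pmod 4$.*

**Proof** We may treat the two parities separately. Put $c_j=2^{-j}j!\,a_j$, so that $\limsup|c_j|^{1/j}=\tau(K)/2$. Formula (4) becomes
$$2^l\,l!\,\lambda_{2l+p}=\sum_{s=0}^\infty\frac{\omega_{l,s}}{s!}\,c_{l+s},\qquad\omega_{l,s}=\prod_{i=1}^s\frac{2l+s+\eta+i}{2l+2i}.\tag{11}$$
As $l\to\infty$, $\omega_{l,s}$ decreases to $1$. Moreover $\omega_{0,s}=2^{-s}\binom{2s+\eta}s\le C2^s$.

(a) A polynomial of degree $k$ has $b_k\lambda_k\ne0$, so suppose that $K$ is non-polynomial. Take $\tau(K)/2<r<\pi/2$. Since $c_jr^{-j}\to0$, there are infinitely many $l$ with $c_l\ne0$ and $|c_{l+s}|\le|c_l|r^s$ for all $s\geq0$. Along a subsequence of these, $c_{l+s}/c_l\to\gamma_s$ for each $s$, where $\gamma_0=1$ and $|\gamma_s|\le r^s$.

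Let $g(t)=\sum\gamma_st^s/s!$. By (11) and dominated convergence, the hypothesis gives $g^{(n)}(0)\,g^{(n)}(1)=0$ for all $n$. Wirtinger's inequality, for functions that vanish at one endpoint, now yields
$$\|g\|_{L^2(0,1)}\le(2/\pi)^n\|g^{(n)}\|_{L^2(0,1)}\le(2r/\pi)^ne^r\to0.$$
This contradicts $g(0)=1$.

(b) Let $\pi/2<r<3\pi/2$. We seek $c$ with $c_{2i+1}=0$ and $c_{2i}=r^{2i}x_i$, where $x\in\ell^2$. By (11), the equations $\lambda_{4i+p}=0$ read
$$\sum_{s=0}^\infty\frac{r^{2s}}{(2s)!}\,\Omega_s\mathsf S^sx=0,$$
where $\mathsf S$ is the backward shift and $\Omega_s=\operatorname{diag}(\omega_{2i,2s})_{i\ge0}$. The series converges in norm, and each $\Omega_s-\mathrm{Id}$ is compact. So the operator is a compact perturbation of $\Phi(\mathsf S)$, where $\Phi(z)=\cosh(r\sqrt z)$.

In the closed unit disc, $\Phi$ has only the simple interior zero $-\pi^2/(4r^2)$. The operator $\mathsf S+\pi^2/(4r^2)$ is surjective and has a one-dimensional kernel. Our operator is therefore Fredholm of index $1$, and the solutions $c$ form a nonzero finite-dimensional space.

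These spaces decrease as $r\downarrow\pi/2$, so they share a nonzero element, which may be taken real. It defines a kernel with $\tau(K)\le\pi$, and (a) gives equality. ∎

**Example** *Let $K$ be a non-polynomial power series in $(x\cdot y)^{2N}$ whose integral operator annihilates all spherical harmonics of degree divisible by $4$. Then (2) holds with $\alpha=1/N$ and $\beta=1/2$, that is,*
$$q(K)\ge2\cos(\pi/N).$$
*For $N\ge4$ there is no such kernel on any $S^m$. For $N=3$, the radius of convergence of $f$ would have to be exactly $1$. For $N=2$ such kernels exist on every $S^m$, and the least possible value of $\tau(K)$ is $\pi$.*

## References

[1] Azevedo, D.; Menegatto, V. A., Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory* 177 (2014), 57–68.

[2] Azevedo, D.; Menegatto, V. A., Eigenvalues of dot-product kernels on the sphere. *Proc. Ser. Braz. Soc. Appl. Comput. Math.* 3 (2015), no. 1.

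[3] Boas, R. P., Entire Functions. Academic Press, New York, 1954.

[4] Eremenko, A., Densities in Fabry's theorem. *Illinois J. Math.* 52 (2008), 1277–1290; arXiv:0709.2360.

[5] Gonçalves, F.; Oliveira e Silva, D.; Ramos, J. P. G., New sign uncertainty principles. arXiv:2003.10771.

[6] Kulikov, A.; Nazarov, F.; Sodin, M., Fourier uniqueness and non-uniqueness pairs. arXiv:2306.14013.

[7] Minh, H. Q.; Niyogi, P.; Yao, Y., Mercer's theorem, feature maps, and smoothing. In: Proceedings of COLT 2006, Springer, Berlin.

[8] Nehari, Z., On the singularities of Legendre expansions. *J. Rational Mech. Anal.* 5 (1956), 987–992.

[9] Rényi, C., On a conjecture of G. Pólya. *Acta Math. Acad. Sci. Hungar.* 7 (1956), 145–150.

[10] Scetbon, M.; Harchaoui, Z., A spectral analysis of dot-product kernels. In: Proceedings of AISTATS 2021; arXiv:2002.12640.

[11] Schoenberg, I. J., On the zeros of successive derivatives of integral functions. *Trans. Amer. Math. Soc.* 40 (1936), 12–23.
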